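# Broyden's method with short steps for nonlinear eigenproblems: criteria for global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method for a nonlinear eigenvalue problem $M(\lambda)v=0$ is safeguarded in practice by cutting each step at a length $t$. We show that for small $t$, whatever the initial Jacobian approximation, the eigenvalue approximations follow a steepest ascent path of $|c^HM(\lambda)^{-1}r|$, where $c$ is the normalization vector and $r$ the initial residual. If the path ends at an eigenvalue, any tolerance is met once $t$ is small enough (depending on the start), and the convergence is superlinear if the eigenvalue is simple. For polynomial and delay eigenproblems with $c^HM^{-1}$ nonconstant, almost every path ends at an eigenvalue if and only if $c^HM^{-1}$ is bounded at both ends of the real axis. Almost every path also does so for the time-periodic milling model with one degree of freedom, under a nonresonance condition. We extend the results to deflation when the eigenvalues are simple. For normalized monic matrix polynomials of fixed degree with simple eigenvalues and a suitable random start, we bound $1/t$ and the iteration count polynomially in the size and a condition number.

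## 1. Introduction

We study the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\tag{1.1}$$
where $M:\mathbb C\to\mathbb C^{n\times n}$ is entire and $\det M\not\equiv0$. An eigenvalue is called simple if it is a simple zero of $\det M$. With a normalization vector $c\ne0$, the problem becomes the system
$$F(x):=\begin{bmatrix}M(\lambda)v\\ c^Hv-1\end{bmatrix}=0,\qquad x=(v,\lambda).\tag{1.2}$$

Jarlebring [13] developed Broyden's method for (1.2), which needs one product $M(\lambda)v$ per iteration and no derivatives. His algorithm cuts every step at a length $t$, a rule selected on experimental grounds [13, Remark 3.3]. Some safeguard is needed. For $n=1$ the undamped method is the secant method, which for some polynomials fails on open sets of starting pairs [2]. We ask what the method computes when $t$ is small, and for which $M$ it then finds an eigenvalue from almost every start.

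The convergence theory in [13] is local, as is that of [5] for regular roots and [7, 15] for singular roots. Griewank [10] and Li and Fukushima [14] obtained global convergence of Broyden's method with line searches. They assume a bounded level set of $\|F\|$ on which $F'$ is nonsingular, and neither property can be expected for (1.2) from a distant start. The Newton flow of a proper map was treated by Hirsch and Smale [12], but (1.2) is not proper when there are infinitely many normalized eigenpairs. Broyden updates were used for curve tracing by Georg [9]. Global methods for NEPs include homotopies for matrix polynomials [6] and contour integration [4]; see the survey [11]. We know of no global convergence theorem for a quasi-Newton method for non-Hermitian NEPs.

We first show (in Section 3) that the damped iteration follows the Newton path whenever $F'$ is invertible along that one curve. For (1.2) the curve is governed by a scalar meromorphic function, and the only obstacle for almost every start is escape to infinity. We then decide (in Section 4) exactly when this happens for delay eigenproblems, and we exclude it for the milling benchmark of [13, Section 7.1]. Under corresponding assumptions, and for simple eigenvalues, deflation with minimality index one can always be continued to $n$ eigenpairs (Section 5). A polynomial bound on the threshold for monic matrix polynomials follows (Section 6). All results concern exact arithmetic.

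## 2. Background and basic algorithm

We state the method for any analytic $F:\mathbb C^N\to\mathbb C^N$ and write $F_k=F(x_k)$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Given $x_0$, $J_0$ and $t>0$, the iteration is
$$J_kh_k=-\gamma_kF_k,\qquad x_{k+1}=x_k+h_k,\qquad \gamma_k=\min\{1,\ t/\|J_k^{-1}F_k\|\},\tag{2.1}$$
$$J_{k+1}=J_k+\frac{q_kh_k^H}{\|h_k\|^2},\qquad q_k=F_{k+1}-(1-\gamma_k)F_k.\tag{2.2}$$
It stops if $F_k=0$, which we count as superlinear convergence. If $J_k$ is singular, we take $\gamma_k=0$ and let $h_k$ be any null vector of $J_k$ of length $t$. In all cases $0\le\gamma_k\le1$ and $0<\|h_k\|\le t$, and a *damped* step (one with $\gamma_k<1$) has length exactly $t$. The structured algorithm of [13] produces the same iterates as long as the inverses it stores exist [13, Theorem 3.2].

We need the following form of the bounded deterioration principle of [5]. Let
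$$e_k=\frac{\|q_k\|}{\|h_k\|},\qquad \Omega_k^2=\|J_k-F'(x_k)\|_F^2+\sum_{j<k}e_j^2 .$$

**Lemma 2.1.** *If $F'$ has Lipschitz constant $L$ in the Frobenius norm on the segment $[x_k,x_{k+1}]$, then $\Omega_{k+1}\le\Omega_k+L\|h_k\|$.*

*Proof.* Let $A$ be the mean of $F'$ over the segment. Then $q_k=(A-J_k)h_k$ and $J_{k+1}-A=(J_k-A)(I-h_kh_k^H/\|h_k\|^2)$. Hence $\|J_{k+1}-A\|_F^2+e_k^2=\|J_k-A\|_F^2$. Both $F'(x_k)$ and $F'(x_{k+1})$ are within $L\|h_k\|/2$ of $A$, and the triangle inequality gives the claim. ∎

## 3. Structure of the damped iterates

### 3.1. The iterates follow the Newton path

Let $\theta_k=\prod_{j<k}(1-\gamma_j)$. By (2.2),
$$\|F_k-\theta_kF_0\|\le D_k:=\sum_{j<k}\|q_j\|.\tag{3.1}$$
The residual is therefore nearly a multiple of $F_0$ as long as $D_k$ is small. Lemma 2.1 bounds $D_k$ by $O(\sqrt t)$ on a curve of finite length, however poor $J_0$ is.

**Theorem 3.1 (Path following).** *Let $0\le\theta_*<1$, and let $\xi:[\theta_*,1]\to\mathbb C^N$ be continuous with $\xi(1)=x_0$ and $F(\xi(\theta))=\theta F_0$. Let $\kappa,\rho,L\ge1$ be such that $\|F_0\|\le\rho$, $\|F'(\xi(\theta))^{-1}\|\le\kappa$, and $F'$ has Lipschitz constant $L$ in the Frobenius norm on the unit ball around each $\xi(\theta)$. Set*
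$$W=\|J_0-F'(x_0)\|_F+5\kappa\rho L,\qquad E=W\sqrt{5\kappa\rho t},$$
*and suppose that $E\le1/(24\kappa^2L)$. Then the following hold.*

*(a) $\|x_k-\xi(\theta_k)\|\le2\kappa E$ whenever $\theta_k\ge\theta_*$.*

*(b) If $E<\theta_*\|F_0\|$, there is a last $k$ with $\theta_k\ge\theta_*$. It satisfies $k\le4\kappa\rho/t$ and $\|x_k-\xi(\theta_*)\|\le13\kappa E$.*

*(c) If $\theta_*=0$, then $x_k\to\xi(0)$ superlinearly. For $0<\eta\le1$, an iterate with $\|F_k\|\le\eta$ occurs within $4\kappa\rho/t+37\kappa^2W^2\log_2(8\rho/\eta)$ steps.*

*Proof.* Note that $t\le E\le1/24$. Let $B(\theta)$ be the closed ball around $\xi(\theta)$ of radius $1/(2\kappa L)$, which is at least $12\kappa E$. For $x,y\in B(\theta)$ and $A=F'(\xi(\theta))$ we have
$$\tfrac12\|x-y\|\le\|A^{-1}(F(x)-F(y))\|\le\tfrac32\|x-y\|,\qquad \|x-y\|\le2\kappa\|F(x)-F(y)\|.\tag{3.2}$$

Let $\ell_k=\sum_{j<k}\|h_j\|$. We prove (a) by induction, together with $\ell_k\le4\kappa\rho$. Suppose $\theta_k\ge\theta_*$ and that both statements hold up to index $k$. For $j\le k$, the points $x_j$ and $x_{j+1}$ are within $3\kappa E$ of $\xi(\theta_j)$. Since $\ell_{k+1}\le5\kappa\rho$, Lemma 2.1 and the Cauchy–Schwarz inequality give
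$$\Omega_{k+1}\le W,\qquad D_{k+1}=\sum_{j\le k}e_j\|h_j\|\le W\sqrt{t\ell_{k+1}}\le E.\tag{3.3}$$
By (3.2) and (2.2),
$$\|h_j\|\le2\kappa(\gamma_j\|F_j\|+\|q_j\|),\qquad \gamma_j\|F_j\|\le\|F_j\|-\|F_{j+1}\|+\|q_j\|.\tag{3.4}$$
Summation yields $\ell_{k+1}\le2\kappa(\rho+2E)\le4\kappa\rho$.

Now take $A=F'(\xi(\theta_k))$. Applying (3.2) to $x_{k+1}$ and $\xi(\theta_k)$, and using (3.1), we obtain
$$(\theta_k-\theta_{k+1})\|A^{-1}F_0\|\le\tfrac92\kappa E+\kappa E.$$
Let $\theta$ decrease from $\theta_k$ to $\max(\theta_{k+1},\theta_*)$. As long as $\xi(\theta)\in B(\theta_k)$, (3.2) gives $\|\xi(\theta)-\xi(\theta_k)\|\le11\kappa E$. Hence $\xi(\theta)$ never reaches the boundary of the ball. If $\theta_{k+1}\ge\theta_*$, then (3.1) and (3.2) give (a) for $k+1$. Otherwise $\|x_k-\xi(\theta_*)\|\le13\kappa E$.

In (b), the iteration cannot stop while $\theta_k\ge\theta_*$, by (3.1). All steps before such an index are damped, so $kt=\ell_k\le4\kappa\rho$. This proves (b).

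In (c), suppose first that $F_k=0$. Then $\theta_k\|F_0\|\le E$. Since $\xi'=F'(\xi)^{-1}F_0$, we get $x_k\in B(0)$, and $x_k=\xi(0)$ by (3.2).

In general, at most $4\kappa\rho/t$ steps are damped, and $\sum e_k^2\le W^2$. If $e_k\le1/(6\kappa)$, the first inequality in (3.4) gives $\|q_k\|\le3\kappa e_k\gamma_k\|F_k\|$, so
$$\|F_{k+1}\|\le(1-\gamma_k+3\kappa e_k\gamma_k)\|F_k\|.\tag{3.5}$$
If the iteration does not stop, then eventually $\gamma_k=1$, $\theta_k=0$ and $x_k\in B(0)$, while $e_k\to0$. Superlinear convergence follows from (3.5) and (3.2).

Finally, at most $36\kappa^2W^2$ steps have $e_k>1/(6\kappa)$. Between them the residual norm does not increase, and each undamped step at least halves it. It never exceeds $2\rho$, which gives the count. ∎

### 3.2. The Newton path of an eigenproblem

A *start* is a pair $x_0=(v_0,\sigma)$ with $c^Hv_0=1$. "Almost every start" refers to Lebesgue measure on this affine space. If $\sigma$ is not an eigenvalue, we set
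$$r=M(\sigma)v_0,\qquad f(\lambda)=c^HM(\lambda)^{-1}r,\qquad x(\lambda)=\Big(\frac{M(\lambda)^{-1}r}{f(\lambda)},\ \lambda\Big).\tag{3.6}$$
Then $f(\sigma)=1$ and $x(\sigma)=x_0$, and every pole of $f$ is an eigenvalue. The function $1/f$ is familiar from bordering methods [1].

**Lemma 3.2.** *If $\lambda$ is neither an eigenvalue nor a zero of $f$, then*
$$F(x(\lambda))=\frac{F(x_0)}{f(\lambda)},\qquad \det F'(x(\lambda))=\det M(\lambda)\,\frac{f'(\lambda)}{f(\lambda)}.$$
*If a pole $\lambda_*$ of $f$ is a simple eigenvalue, then $x(\lambda)$ extends analytically to $\lambda_*$, and $x(\lambda_*)$ is a root of $F$ with invertible Jacobian.*

*Proof.* The first identity is immediate. The Schur complement of $M$ in
$$F'=\begin{bmatrix}M&M'v\\c^H&0\end{bmatrix}$$
is $-c^HM^{-1}M'v=f'/f$, which gives the second. At $\lambda_*$, the vector $M^{-1}r$ has at most a simple pole. Hence $x(\lambda)$ is analytic there, and the determinant tends to $-(\det M)'(\lambda_*)\ne0$. ∎

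For a nonconstant meromorphic $f$, the *path of $f$ from $\sigma$* is the maximal solution of
$$\dot\lambda(s)=f(\lambda)/f'(\lambda),\qquad\lambda(0)=\sigma,\qquad 0\le s<s_*,$$
in the complement of the zeros, poles and critical points of $f$. It satisfies $f(\lambda(s))=e^sf(\sigma)$ and is a curve of steepest ascent of $|f|$. We call a start *convergent* if the path of (3.6) from $\sigma$ exists for all $s\ge0$, meets no eigenvalue, and tends to a pole $\lambda_*$ of $f$.

**Corollary 3.3 (Convergent starts).** *Let the start be convergent with limit $\lambda_*$, and let $\beta,\eta>0$. There is $t_0>0$ such that the following hold for all $t\le t_0$ and all $J_0$ with $\|J_0\|\le\beta$.*

*(i) Within $O(1/t)$ steps an iterate satisfies $|\lambda_k-\lambda_*|\le\eta$ and $\|F_k\|\le\eta$, and $\lambda_0,\dots,\lambda_k$ are within $\eta$ of the path.*

*(ii) If $\lambda_*$ is simple, the iterates converge superlinearly to the eigenpair $x(\lambda_*)$.*

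*Proof.* Take $\xi(e^{-s})=x(\lambda(s))$. By Lemma 3.2 and compactness, Theorem 3.1 applies with any $\theta_*>0$, and with $\theta_*=0$ if $\lambda_*$ is simple. A small $\theta_*>0$ gives (i), and $\theta_*=0$ gives (ii). ∎

**Remark 3.4 (Selection of the threshold).** It is not necessary to know $t_0$. For $j=1,2,\dots$, run $4^j$ steps with $t=2^{-j}$ from the same $(x_0,J_0)$, and stop when $\|F_k\|\le\eta$. By (i), this terminates for every convergent start.

## 4. Convergence theory

### 4.1. Paths that escape

We call a nonconstant meromorphic function *non-escaping* if almost all of its paths are bounded.

**Lemma 4.1.** *Every path has a limit in $\mathbb C\cup\{\infty\}$. If $f$ is non-escaping, almost every path exists for all $s\ge0$, avoids a prescribed countable set, and tends to a pole. If $c^HM^{-1}$ is nonconstant and every nonconstant $c^HM^{-1}r$ is non-escaping, then almost every start is convergent.*

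*Proof.* The cluster set of a path as $s\to s_*$ is connected. Its finite points solve $f=e^{s_*}f(\sigma)$, read as $f=\infty$ if $s_*=\infty$, and so they are isolated. Hence the cluster set is one point. A finite limit is a pole if $s_*=\infty$ and a critical point otherwise. Since $\arg f$ is constant on paths, those that meet a given countable set or end at a critical point start in a null set.

The path is unchanged when $r$ is scaled, and $c^HM^{-1}r$ is constant only for $r$ in a proper subspace. Outside null sets, the map
$$([r],\sigma)\mapsto\Big(\frac{M(\sigma)^{-1}r}{c^HM(\sigma)^{-1}r},\ \sigma\Big)\tag{4.1}$$
is a biholomorphism from $\mathbb P^{n-1}\times\mathbb C$ to the space of starts. The convergent starts form a Borel set, by continuous dependence on the data. Fubini's theorem gives the last claim. ∎

To exclude escape we use the following condition. Let $\Sigma_\alpha=\{z:|\operatorname{Im}z|<|z|\sin\alpha\}$. A meromorphic $f$ is *tame* if:

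- **(T1)** For each $\alpha\in(0,\pi/4)$, $f(z)$ is bounded as $z\to\infty$ outside $\Sigma_\alpha$.
- **(T2)** In each half-plane $\pm\operatorname{Im}z>0$ we have $f=P_\pm/Q_\pm$, with $P_\pm,Q_\pm$ analytic and of modulus at most 1, and $|Q_\pm(\pm iy)|\ge y^{-C}$ for some $C$ and all large $y$.

**Theorem 4.2 (No escape).** *A nonconstant meromorphic $f$ is non-escaping if (a) there is no curve to $\infty$ along which $f\to\infty$, or (b) $f$ is tame.*

Part (a) is in substance Gross's star theorem [16]; see also [3] for Newton flows of meromorphic functions. We prove it by the same length–area method, which we refine to obtain (b).

*Proof.* Suppose that the nonreal starting points of unbounded paths have positive area. Locally $\log f$ is a conformal coordinate. By Fubini's theorem there is a short arc of a level curve $|f|=e^{s_0}$, parametrized by $\phi=\arg f$, on which these points form a set $\Theta$ of positive measure. Let $\lambda(s,\phi)$ be the paths from this arc. Since $f(\lambda(s,\phi))=e^{s_0+s+i\phi}$, this map is injective with Jacobian $|\dot\lambda|^2$.

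*Step 1: a lower bound on travel times.* Let $R_0$ exceed the moduli of all points of the arc. Let $\Theta'\subset\Theta$ be a measurable set whose paths lie, whenever $|\lambda|>R_0$, in a union of sectors of total opening $a$. For $R>R_0$, let $T(R)$ be the supremum over $\Theta'$ of the time of first arrival at $|\lambda|=R$. Let $I_\phi$ be the set of times before that arrival at which $|\lambda|>R_0$. Then
$$\log^2\frac R{R_0}\le\Big(\int_{I_\phi}\Big|\frac{\dot\lambda}\lambda\Big|\,ds\Big)^2\le T(R)\int_{I_\phi}\Big|\frac{\dot\lambda}\lambda\Big|^2ds .$$
The integral of $|\lambda|^{-2}$ over the sectors between the two radii is $a\log(R/R_0)$. Integration over $\Theta'$ therefore gives
$$T(R)\ge\frac{|\Theta'|}{a}\log\frac R{R_0}.\tag{4.2}$$
With $a=2\pi$, this shows that $\{\phi\in\Theta:s_*(\phi)\le m\}$ is null for each $m$. We may thus assume that $s_*=\infty$ on $\Theta$, so that $f\to\infty$ along these paths. This proves (a).

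Now let $f$ be tame and fix $\alpha<\pi/4$. By (T1), each of the paths eventually stays in $\Sigma_\alpha$. For large $R_0$, (4.2) therefore holds with $a=4\alpha$ and $|\Theta'|\ge|\Theta|/2$.

*Step 2: an upper bound.* Fix a path from $\Theta'$ and a large $R>R_0$. Let $K$ be the value of $|f|$ at its first arrival at $|\lambda|=R$. We claim that $K\le(3R)^{8C}$, and may assume $K\ge1$.

Let $\Gamma$ be the part of the path after its last visit to this circle, so that $|f|\ge K$ on $\Gamma$. The path is real analytic and starts at a nonreal point, so it has at most countably many real points. Fold $\Gamma$ into the first quadrant by $x+iy\mapsto|x|+i|y|$. Call the result $\Gamma'$, and let $\Gamma''$ be its mirror image in the imaginary axis. The function
$$u(z)=\log|Q_+(z)\,Q_+(-\bar z)\,Q_-(\bar z)\,Q_-(-z)|$$
is subharmonic and nonpositive in the upper half-plane. At nonreal points of $\Gamma'\cup\Gamma''$ one of the four arguments lies on $\Gamma$, so $u\le-\log K$ there.

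Let $\mathcal D$ be the component of $\{\operatorname{Im}z>0,\ |z|>R\}\setminus(\Gamma'\cup\Gamma'')$ containing $3iR$. Both curves join the circle to $\infty$ inside $\Sigma_\alpha$. Hence the finite boundary of $\mathcal D$ lies on them and on the semicircle. The harmonic function
$$\omega(z)=\frac2\pi\arg\frac{z-R}{z+R}$$
equals 1 on the semicircle and lies between 0 and 1 in $\mathcal D$. Also $\omega(3iR)=\frac4\pi\arctan\frac13<\frac12$.

Thus $u+(1-\omega)\log K$ is subharmonic and bounded above in $\mathcal D$, and it has nonpositive upper limit at all but countably many boundary points. By the extended maximum principle [17, Theorem 3.6.9], such a function is nonpositive. Therefore
$$-4C\log(3R)\le u(3iR)\le-\tfrac12\log K,$$
which is the claim.

The arrival time is $\log K-s_0$, so $T(R)\le8C\log(3R)-s_0$. Letting $R\to\infty$ in (4.2) gives $|\Theta|/(8\alpha)\le8C$. This is false for small $\alpha$. ∎

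**Corollary 4.3.** *If $c^HM^{-1}$ is nonconstant and there is no curve to $\infty$ along which $\|M(\lambda)^{-1}\|\to\infty$, then almost every start is convergent.*

This covers every nonconstant matrix polynomial with an invertible leading coefficient.

### 4.2. Delay eigenproblems

Let
$$M(\lambda)=\sum_{j=0}^JA_j(\lambda)e^{-\tau_j\lambda},\tag{4.3}$$
with matrix polynomials $A_j$ and real $\tau_j$. This class contains the polynomial, retarded and neutral problems with discrete delays. For it, the behaviour on the real axis decides the question.

**Theorem 4.4 (Delay eigenproblems).** *Let $M$ be given by (4.3), with $c^HM^{-1}$ nonconstant. Almost every start is convergent if and only if*
$$\|c^HM(\lambda)^{-1}\|=O(1)\quad\text{as }\lambda\to+\infty\text{ and }\lambda\to-\infty\text{ along the real axis}.\tag{4.4}$$
*If (4.4) fails, there is a nonempty open set of starts with the following property. For every $J_0$, every disc and all sufficiently small $t$, some $\lambda_k$ lies outside the disc, and none of $\lambda_0,\dots,\lambda_k$ is within distance 1 of an eigenvalue.*

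*Proof.* We have $f=g_1/g_2$, where $g_1=c^H\operatorname{adj}(M)r$ and $g_2=\det M$ are exponential polynomials with real exponents. Suppose $f$ is nonconstant, and let $a_i$ be the largest exponent in $g_i$. The term with this exponent dominates in every sector $|\arg\lambda|\le\pi/2-\alpha$. Uniformly in such a sector,
$$f(\lambda)=b\lambda^me^{a\lambda}(1+O(1/\lambda)),\qquad b\ne0,\quad m\in\mathbb Z,\quad a=a_1-a_2 .$$
Under (4.4), either $a<0$, or $a=0$ and $m\le0$. Hence $f$ is bounded near $\infty$ in these sectors.

Divide $g_1$ and $g_2$ by a large multiple of $(1+\lambda)^{m'}e^{a_2\lambda}$, with $m'$ large. Both quotients are bounded by 1 in the right half-plane. The second is bounded below by a power of $\lambda$ far out on the positive axis. The left half-plane is treated in the same way. So $f(iz)$ is tame, and Theorem 4.2 and Lemma 4.1 apply.

Conversely, suppose (4.4) fails, say at $+\infty$. Then in $|\arg\lambda|\le\pi/3$,
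$$c^HM(\lambda)^{-1}=\lambda^me^{a\lambda}(b^H+O(1/\lambda)),$$
with a vector $b\ne0$ and either $a>0$, or $a=0$ and $m>0$. Let $r$ range over a bounded open set on which $|b^Hr|>1$. Cauchy's estimate gives $f'/f=a+m/\lambda+O(\lambda^{-2})$, uniformly in $r$ and in $|\arg\lambda|\le\pi/4$. Hence $f/f'$ equals $1/a+O(1/\lambda)$ if $a>0$, and $\lambda/m+O(1)$ if $a=0$.

Consider the cone $|\arg(\lambda-R)|<\pi/4$ for large $R$. Its distance to the spectrum exceeds 2. In it, $f/f'$ has argument in $(-\pi/4,\pi/4)$, real part bounded below by a positive constant, and at most linear growth. Every path that starts in the cone therefore exists for all $s$, stays in the cone and tends to $\infty$. By (4.1) these paths correspond to an open set of starts. Theorem 3.1(a) and (b), with small $\theta_*>0$, give the statement about the iterates. ∎

**Example 4.5.** The problem $-\lambda^2I+A_0+A_1e^{-\lambda}$ of [13, Section 6] satisfies (4.4) whenever $A_1$ is invertible.

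For a delay term of rank one, let $M(\lambda)=\lambda I-A_0-bg^He^{-\lambda}$ and $R=(\lambda I-A_0)^{-1}$. Then
$$M^{-1}=R+\frac{Rb\,g^HR}{e^\lambda-g^HRb}.$$
Suppose $c^Hb\ne0$ and $g^HRb\sim h\lambda^{-\ell}$ with $h\ne0$. The second term behaves like $-\lambda^{\ell-2}bg^H/h$ as $\lambda\to-\infty$, so (4.4) holds exactly when $\ell\le2$. In particular, the criterion holds for the scalar problem $\lambda^3-e^{-\lambda}$, but fails for its first-order companion form with generic $c$.

Theorem 4.4 does not follow from Corollary 4.3. The problem
$$M(\lambda)=\begin{bmatrix}1+e^{-2\lambda}&\lambda e^{-\lambda}\\0&1\end{bmatrix}$$
satisfies (4.4), although the entry $-\lambda/(2\cosh\lambda)$ of $M^{-1}$ tends to $\infty$ along $\operatorname{Re}\lambda=1$.

### 4.3. A time-periodic delay-differential equation

The milling model of [13, Section 7.1] is
$$y''+2\zeta\omega_0y'+\omega_0^2y=w\,\big(y(\cdot-\tau)-y\big).$$
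Here $\zeta$ and $\omega_0$ are real, and $w$ is real, piecewise continuous and $\tau$-periodic. The associated NEP is
$$M(\lambda)=z\Psi(z)-I,\qquad z=e^{-\lambda\tau},\tag{4.5}$$
where $\Psi(z)$ is the transfer matrix over $[0,\tau]$ of $y''+2\zeta\omega_0y'+(\omega_0^2+(1-z)w)y=0$.

**Theorem 4.6 (Milling).** *Suppose $w=0$ on $(0,a)$ and $w\ne0$ almost everywhere on $(a,\tau)$, where $0<a<\tau$. Let $\nu=\omega_0^2(1-\zeta^2)$, and assume the nonresonance condition*
$$b:=\sin(a\sqrt\nu)/\sqrt\nu\ne0\qquad(b:=a\text{ if }\nu=0).$$
*Then for every $c\ne0$, almost every start for (4.5) is convergent.*

The coefficient $w$ may change sign. The benchmark in [13] has $a=\tau/2$ and $\nu=0$.

*Proof.* Put $\mu=z-1$ and $\rho_0=e^{-\zeta\omega_0\tau}$. Removing the first-order term shows that $\Psi$ is similar to $\rho_0\Phi$ by a constant matrix, where $\Phi$ is the transfer matrix of
$$y''+\nu y=\mu wy.\tag{4.6}$$
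Write $\Phi=\Phi_2\Phi_1$, corresponding to the intervals $(a,\tau)$ and $(0,a)$. The matrix $\Phi_1$ is constant with $(1,2)$ entry $b$, and $\Phi_2=[\phi_{ij}]$ has determinant 1. We show that the entries of $(z\rho_0\Phi-I)^{-1}$ are tame functions of $\mu$. All limits below are for $\mu\to\infty$ outside a fixed $\Sigma_\alpha$.

Let $\mathcal N$ be the class of functions, meromorphic off the real axis, that satisfy (T2). It is a ring containing the constants, and it contains $1/g$ if $g\in\mathcal N$ has a nonzero limit. It also contains every analytic $g$ whose imaginary part has one sign in each half-plane. Indeed, one can take $Q=1/(g\pm i)$, and such functions satisfy $g(\pm iy)=O(y)$. In particular $\mu$, $1/\mu$, $z$ and $1/z$ belong to $\mathcal N$.

*Step 1: the Neumann problem.* The solution of (4.6) on $(a,\tau)$ with $y'(a)=p_0$ and $y'(\tau)=p_1$ has
$$y(a)=\frac{p_1-\phi_{22}p_0}{\phi_{21}},\qquad y(\tau)=\frac{\phi_{11}p_1-p_0}{\phi_{21}}.\tag{4.7}$$
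The weak form of this problem is
$$\int_a^\tau(y'\bar\varphi'-\nu y\bar\varphi)+\mu\int_a^\tau wy\bar\varphi=p_1\bar\varphi(\tau)-p_0\bar\varphi(a),\qquad\varphi\in H^1(a,\tau).$$
Adding a nonnegative form of finite rank turns the first integral into an equivalent inner product on $H^1$. The problem then reads $(I-VV^*+\mu K)y=g$, where $V$ has finitely many columns and $K$ is compact, self-adjoint and injective.

Let $R=(I+\mu K)^{-1}$. Each eigenvalue $k$ of $K$ is real and nonzero, so
$$|1+\mu k|\ge\sin\alpha,\qquad \operatorname{Im}\frac{\mu}{1+\mu k}=\frac{\operatorname{Im}\mu}{|1+\mu k|^2}.$$
By the spectral theorem, $R\to0$ strongly and $\mu\langle Rg,g\rangle\in\mathcal N$ for each $g$. By polarization, all matrix elements of $R$ lie in $\mathcal N$. The formula
$$y=Rg+RV(I-V^*RV)^{-1}V^*Rg$$
now shows that $\|y\|_{H^1}\to0$ and that $y(a),y(\tau)\in\mathcal N$. By (4.7), the functions $\phi_{11}/\phi_{21}$, $\phi_{22}/\phi_{21}$ and $1/\phi_{21}$ lie in $\mathcal N$ and tend to zero. So does $\phi_{12}/\phi_{21}=(\phi_{11}\phi_{22}-1)/\phi_{21}^2$. Consequently $\Phi/\phi_{21}$ is bounded, and $\operatorname{tr}\Phi/\phi_{21}\to b$.

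*Step 2: $\mu/\phi_{21}\to0$.* Choose an interval on which $w$ has one sign and is bounded away from zero, and let $\psi$ be a real cutoff function supported in it. We test the weak form with $\psi^2y$. For real $A,B$ we have $|A+\mu B|\ge c_\alpha(|A|+|\mu||B|)$ with $c_\alpha>0$. After absorbing the cross term we get
$$\int\psi^2(|y'|^2+|\mu||y|^2)\le C\int_{\operatorname{supp}\psi}|y|^2 .$$
Two applications with nested cutoffs give $\|y\|^2_{H^1(I)}=o(1/|\mu|)$ on a smaller interval $I$. The solutions with $(p_0,p_1)=(1,0)$ and $(0,1)$ have the constant Wronskian $-1/\phi_{21}$. Averaging it over $I$ gives $1/\phi_{21}=o(1/\mu)$.

*Step 3: conclusion.* Since $\det\Phi=1$,
$$(z\rho_0\Phi-I)^{-1}=\frac{\big(\operatorname{adj}\Phi-(z\rho_0)^{-1}I\big)/\phi_{21}}{\big(z\rho_0+(z\rho_0)^{-1}-\operatorname{tr}\Phi\big)/\phi_{21}}.$$
The numerator is bounded, the denominator tends to $-b\ne0$, and both have entries in $\mathcal N$. So every $c^HM^{-1}r$ is tame as a function of $\mu$.

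If this function is nonconstant, almost every one of its paths avoids $\mu=-1$ and tends to a pole, by Theorem 4.2 and Lemma 4.1. The point $\mu=-1$ is not a pole, because the matrix in (4.5) is $-I$ at $z=0$. Lifting the paths by $\mu=e^{-\lambda\tau}-1$ shows that $c^HM^{-1}r$ is non-escaping as a function of $\lambda$.

Finally, if $y^HM$ is constant, its value at $z=0$ gives $y^H\Psi\equiv0$, so $y=0$. Hence $c^HM^{-1}$ is nonconstant, and Lemma 4.1 applies. ∎

## 5. Deflation

Let $(X,S)\in\mathbb C^{n\times p}\times\mathbb C^{p\times p}$ be an invariant pair with $\operatorname{rank}X=p$, that is, with minimality index one. Then $U(\lambda)=M(\lambda)X(\lambda I-S)^{-1}$ is entire. By [8, Lemma 6.1.1], the pair
$$\Big([X\;\;v],\ \begin{bmatrix}S&u\\0&\lambda\end{bmatrix}\Big)\tag{5.1}$$
is invariant exactly when $M(\lambda)v+U(\lambda)u=0$. The deflated algorithm of [13] applies Broyden's method to
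$$G(\lambda)\begin{bmatrix}v\\u\end{bmatrix}=0,\qquad c^Hv=1,\qquad G(\lambda)=\begin{bmatrix}M(\lambda)&U(\lambda)\\X^H&0\end{bmatrix}.\tag{5.2}$$
Its starts $(v_0,u_0,\sigma)$ satisfy $X^Hv_0=0$ and $c^Hv_0=1$. We show that on the Newton path, deflation only changes the normalization vector.

We call $M$ *admissible* if $y^HM$ is nonconstant for every $y\ne0$, and every nonconstant function $c^HM^{-1}r$ is non-escaping. By Section 4, the following problems are admissible:

- nonconstant matrix polynomials with an invertible leading coefficient;
- problems (4.3) with $\|M^{-1}\|$ bounded at both ends of the real axis and no constant $y^HM$, $y\neq0$;
- the problems of Theorem 4.6.

**Theorem 5.1 (Index one extensions).** *Let $M$ be admissible with only simple eigenvalues. Let $p<n$ and $c\notin\operatorname{range}X$. For almost every start, every $J_0$ and all sufficiently small $t$, the iteration (2.1)–(2.2) for (5.2) converges superlinearly. Its limit defines an invariant pair (5.1) with minimality index one, and the new eigenvalue is not an eigenvalue of $S$.*

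*Proof.* Let $P$ be the orthogonal projector onto $(\operatorname{range}X)^\perp$. The initial residual has the form $(r,0)$. The equation $G(\lambda)(v,u)=(r,0)$ means that $X^Hv=0$ and $v+X(\lambda I-S)^{-1}u=M^{-1}r$. Hence $v=PM^{-1}r$, and the function (3.6) for $G$ is
$$f(\lambda)=(Pc)^HM(\lambda)^{-1}r .$$
Since $Pc\ne0$ and $M$ is admissible, $(Pc)^HM^{-1}$ is nonconstant. The proof of Lemma 4.1, with $G(\sigma)^{-1}(r,0)$ in place of $M(\sigma)^{-1}r$ in (4.1), shows that almost every start is convergent.

Furthermore,
$$\det G(\lambda)=(-1)^p\det(X^HX)\,\frac{\det M(\lambda)}{\det(\lambda I-S)}.$$
The eigenvalues of $G$ are therefore simple, and they are the eigenvalues of $M$ that are not eigenvalues of $S$. Corollary 3.3(ii) applies to $G$. The limit has $X^Hv=0$ and $c^Hv=1$, so $[X\;\;v]$ has full column rank. ∎

Starting from $p=0$, and passing the exact limit of each stage to the next, we obtain $n$ distinct eigenvalues with linearly independent eigenvectors. Eigenvalues whose eigenvectors lie in $\operatorname{range}X$ are not poles of $f$, so no path ends at them. For (4.5), this excludes the copies $\lambda_*+2\pi ij/\tau$, $j\ne0$, of a computed eigenvalue, even though they remain eigenvalues of $G$.

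## 6. Size of the threshold for matrix polynomials

We now bound $t_0$ for
$$M(\lambda)=\lambda^dI+\sum_{j<d}\lambda^jA_j,\qquad\sum_{j<d}\|A_j\|\le1,\qquad\|c\|=1.$$
The case $d=1$ is the standard eigenvalue problem. Suppose that the eigenvalues $z_1,\dots,z_{nd}$ are simple, so that $M^{-1}=\sum_j\Pi_j/(\lambda-z_j)$. Suppose also that a condition number $\chi\ge1$ satisfies
$$\|\Pi_j\|\le\chi,\qquad|c^H\Pi_jc|\ge1/\chi,\qquad|z_i-z_j|\ge1/\chi\quad(i\ne j).$$
The proof below adapts Smale's use of a sector free of critical values [18].

**Theorem 6.1 (Polynomial bound).** *Let $\sigma$ be uniformly distributed on $|\sigma|=8$, and let $v_0=M(\sigma)^{-1}c/(c^HM(\sigma)^{-1}c)$. For $0<\delta<1$ and $\beta\ge1$, set*
$$K=C_d\,(n\chi\beta/\delta)^{C},$$
*where $C$ is a suitable absolute constant and $C_d$ depends only on $d$. With probability at least $1-\delta$, the following holds for all $t\le1/K$ and all $\|J_0\|\le\beta$. The iterates converge superlinearly to an eigenpair, and reach a residual norm $\eta\le1$ within $K(1/t+\log(2/\eta))$ steps.*

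*Proof.* Up to a constant factor, the function in (3.6) is $f=c^HM^{-1}c$. It is rational of degree $nd$. For $|\lambda|\ge4$, a Neumann series shows that $g=\lambda^df$ satisfies $|g-1|\le1/(|\lambda|-1)$. On $|\lambda|=8$ this gives $|g|\ge6/7$ and, by Cauchy's estimate, $|g'|\le1/12$. Hence $|\lambda g'/g|\le7/9$.

As $\sigma$ traverses the circle, $\arg f(\sigma)$ therefore decreases by $2\pi d$ in total, at a rate of at least $2d/9$. Its density modulo $2\pi$ is at most $9/(4\pi)<1$. There are fewer than $2nd$ critical values. With $\alpha=\delta/(4nd)$, it follows that with probability at least $1-\delta$ the sector $|\arg(w/f(\sigma))|<\alpha$ contains none of them.

In that event the path $\lambda(s)$ extends analytically to the strip $|\operatorname{Im}s|<\alpha$. For $\operatorname{Re}s>-\alpha$ we have $|f(\lambda(s))|\ge\frac67e^{-1/4}8^{-d}$. This exceeds the bound $\frac{16}{15}16^{-d}$, which holds for $|\lambda|\ge16$. So $|\lambda(s)|<16$, and Cauchy's estimate gives
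$$|f/f'|=|\dot\lambda(s)|\le16/\alpha\qquad(s\ge0).\tag{6.1}$$
Every eigenvalue is a pole of $f$, so the start is convergent.

It remains to bound $v=M^{-1}c/f$ and
$$F'(x(\lambda))^{-1}=\begin{bmatrix}M^{-1}&0\\0&0\end{bmatrix}+\frac f{f'}\begin{bmatrix}-M^{-1}M'v\\1\end{bmatrix}\begin{bmatrix}-c^HM^{-1}&1\end{bmatrix}\tag{6.2}$$
on the path. Call a quantity *polynomially bounded* if it has a bound of the same form as $K$. Let $\varrho=1/(4nd\chi^3)$. Outside the discs $|\lambda-z_j|<\varrho$ we have $\|M^{-1}\|\le nd\chi/\varrho$. By (6.1) and $|f|\ge\frac678^{-d}$, both $v$ and (6.2) are polynomially bounded on that part of the path.

In the $j$th closed disc, write $f=c^H\Pi_jc/(\lambda-z_j)+f_j$. Then $|f_j|\le2nd\chi^2$ and $|f_j'|\le4nd\chi^3$. The pole term dominates by a factor of at least two, in both $f$ and $f'$. So neither function vanishes in the disc, and on its boundary $|f|\ge1$ and $|f/f'|\le3\varrho$. By Lemma 3.2, $v$ and (6.2) are analytic in the disc. They are polynomially bounded on its boundary, and hence inside by the maximum principle.

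Thus $\kappa$ in Theorem 3.1 is polynomially bounded. So are $\rho\le\frac768^d$, $L\le C_d(\sqrt n+\max\|v\|)$ and $W$. The hypothesis of that theorem is $t\le1/(2880\,\kappa^5\rho L^2W^2)$, and part (c) completes the proof. ∎

## 7. Conclusions and outlook

The step length bound of [13] makes Broyden's method a path-following method that needs no accurate Jacobian. Whether almost every path leads to an eigenvalue is a question about $c^HM^{-1}$ near infinity. For delay eigenproblems it is settled by the two ends of the real axis.

The threshold in our theorems depends on the start and on a bound for $\|J_0\|$. We have not shown that one fixed $t$ serves almost every start. When (4.4) fails, we have not excluded that the iterates for a fixed $t$ eventually return from their excursion. At a multiple eigenvalue we prove only that each tolerance is reached for small $t$. The exponent in Theorem 6.1 is large and has not been optimized, and we report no simulations. A criterion like (4.4) for general time-periodic systems, including the milling model coupled with a PDE, remains open.
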